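# The Limit of Crowd Wisdom without Contingent Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who does not know the information structure wants to learn which of finitely many states has occurred. Agents share a common prior, and their signals may be arbitrarily correlated. We propose asking each agent for her belief about the state and for her forecast of the principal's own announcement. With truthful beliefs, the forecasts have a unique equilibrium. As the sensitivity of the announcement grows, this procedure becomes worst-case optimal among all surveys that never ask agents to reason jointly about the state and other agents' answers. Such surveys can identify the state exactly when an election designed with knowledge of the information structure can (in an approximate sense if there are infinitely many aggregate outcomes). The margin of that election determines, in the worst case, how many orders of beliefs are needed, up to constants at a fixed accuracy. It also gives sharp worst-case thresholds for anticipated manipulation and, in finite models with a third question, for misspecification.

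## 1. Introduction

People who are asked the same question often make the same mistakes. They read the same news and learn from the same teachers, so their errors survive averaging. A useful theory of the wisdom of the crowd has to say what can be learned from such people by someone who does not know how their information is related.

Chen, Mueller-Frank and Pai (2021, henceforth CMP) pose this question and answer it when errors do average out. Their Population-Mean-Based Aggregation (PMBA) combines beliefs with forecasts of the average belief. It finds the state in a large population if there is no aggregate uncertainty, mean beliefs differ across states, and beliefs satisfy a rank condition. They acknowledge that the first assumption is unsuitable when agents share a few noisy sources.

CMP also draw a line between feasible and infeasible questions. Respondents can say what they believe and predict what others will say. They are poor at saying what others would say *if* the state were different. We call a survey *non-contingent* if it stays on the feasible side of this line. The class includes PMBA, the Surprisingly Popular procedure of Prelec, Seung and McCoy (2017), and iterated predictions of any depth.

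We determine what this class can achieve on every information structure with a common prior and finitely many states. Two questions are enough to achieve it. Let $\bar\mu$ be the average belief, and let $\bar\alpha$ be the average forecast of the principal's announcement $q$. The principal announces
$$q_j\ \propto\ \exp\{B(\bar\mu_j-\bar\alpha_j)\}$$
for a large constant $B$. We call this *Self-Referential Aggregation* (SRA). It rewards states that attract more belief than was forecast, as earlier procedures do. The difference is that agents forecast the announcement itself.

### 1.1 Summary of Model and Results

The population may be finite or infinite. Two information structures are *twins* if they have the same distribution of signals and attach the same belief about the state to each signal. No non-contingent survey can tell twins apart.

1. **Optimality.** As $B\to\infty$, the equilibrium announcement attains the smallest logarithmic loss that a non-contingent survey can guarantee across twins. It rules out exactly the states that all twins rule out (Theorem 1). The same two questions attain the best guarantee in any finite decision problem (Theorem 2). The limit is the full-information posterior in several standard models of correlated errors (Corollary 1), and CMP's conclusion holds without their rank condition (Corollary 2).

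2. **The boundary.** The least error that a non-contingent survey can guarantee is within a factor of two of the expected shortfall of the best election, defined in Section 3. With finitely many aggregate outcomes, SRA finds the state if and only if some way of voting always elects it (Theorem 3).

3. **Robustness and depth.** Suppose some election always gives the true state a lead of at least $\gamma$.
   - A bounded variant of SRA tolerates any share of manipulators below $\gamma/(1+\gamma)$, if sincere agents anticipate them (Theorem 4).
   - In finite models where agents can name their types, a three-question variant tolerates odds that are wrong by any factor below $(1+\gamma)/(1-\gamma)$ (Theorem 5).
   - For a fixed number of states and a fixed error below $1/4$, $\Theta(1/\gamma)$ orders of beliefs are necessary and sufficient, with no self-reference (Theorem 6).

   All three bounds are sharp in the worst case over such crowds.

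To see why SRA works, suppose that agents with some signal expect the announcement to understate a state. Their answers then push the announcement toward that state, and push hard when $B$ is large. In the limit, every agent's forecast of the announcement equals her belief. The announcement is then the full-information posterior of a twin, and the exponential form selects the twin with the most residual uncertainty.

## 2. Self-Referential Aggregation

### 2.1 General Model and Notation

The state $\omega$ lies in $\{1,\dots,L\}$, where $L\ge2$ and each state has positive probability. Write $\Delta$ for the simplex in $\mathbb R^L$ and $y\in\Delta$ for the indicator vector of $\omega$.

A *crowd* consists of a joint law of $\omega$ and an *aggregate outcome* $\theta\in\Theta$, together with a measurable family of distributions $F_\theta$ on a set $T$ of types. Both spaces are standard Borel. Given $(\omega,\theta)$, the type $t$ of a randomly chosen agent has law $F_\theta$. Agents know the joint law and condition on their types. There are two leading cases.

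- In a **finite crowd**, $n$ agents have signals with an arbitrary joint law. Here $\theta=(s_1,\dots,s_n)$, and $F_\theta$ is uniform on the pairs $(i,s_i)$.
- In a **large crowd**, infinitely many agents have types that are i.i.d. with law $F_\theta$ given $(\omega,\theta)$. The variable $\theta$ can include any common shocks.

The belief of type $t$ is $\mu(t)=\mathbb E[y\mid t]$. The *full-information posterior* is $\pi(\theta)=\mathbb E[y\mid\theta]$. For $h:T\to\mathbb R^L$, let $\bar h=\int h\,dF_\theta$ be its population average, and let $\|h\|^2=\mathbb E|h|^2$. For square-integrable $h$ and any square-integrable function $X$ of $(\omega,\theta)$,
$$\mathbb E\langle\bar h,X\rangle=\mathbb E\langle h,\mathbb E[X\mid t]\rangle,\qquad \|\bar h\|\le\|h\|.\tag{1}$$

Let $H$ be entropy and $D$ relative entropy. Put $\Psi(z)=\log\sum_je^{z_j}$ and $\sigma=\nabla\Psi$, so that $\sigma_j(z)\propto e^{z_j}$. Since $\max_jz_j\le\Psi(z)=\langle z,\sigma(z)\rangle+H(\sigma(z))$,
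$$\langle z,x-\sigma(z)\rangle\le\log L\qquad\text{for all }z\in\mathbb R^L,\ x\in\Delta.\tag{2}$$

### 2.2 Non-Contingent Surveys

**Definition 1.** A survey is *non-contingent* if the distribution of its output depends on the crowd only through the law of $(\theta,t)$ and the function $\mu$, and on the realization only through $\theta$.

The definition is deliberately generous. It covers any survey in which each question concerns either the state alone or other agents' signals and answers alone. Indeed, by induction on the questions, the law of $(\theta,t)$ and $\mu$ determine every type's answers. It excludes joint beliefs about the state and others' answers. It also excludes asking about the state again after revealing those answers.

Define
$$\mathcal C=\{r:\Theta\to\Delta\ \text{measurable}:\ \mathbb E[r\mid t]=\mu\}.$$
Each $r\in\mathcal C$ defines a *twin*: keep the law of $(\theta,t)$ and draw $\omega$ from $r(\theta)$. The true crowd is the twin $r=\pi$. Given $\theta$, a non-contingent survey behaves identically in all twins.

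The set $\mathcal C$ is convex, closed and bounded in $L^2$, hence weakly compact. On $\Delta$-valued functions, $r\mapsto\mathbb EH(r)$ is strictly concave and norm-continuous, hence weakly upper semicontinuous. It therefore has a unique maximizer $q^*$ on $\mathcal C$. Write $H^*=\mathbb EH(q^*)$.

### 2.3 The SRA Procedure

> **Procedure 1 (SRA).** Fix $B>0$.
> 1. Ask each agent for her belief $\mu$ and her expectation $\alpha$ of the announcement.
> 2. Announce $q=\sigma\big(B(\bar\mu-\bar\alpha)\big)$.

An *equilibrium* is a function $\alpha:T\to\Delta$ with $\alpha=\mathbb E[q\mid t]$. Beliefs are reported truthfully; Section 5.2 discusses incentives. For square-integrable $h:T\to\mathbb R^L$, let
$$\ell(h)=\mathbb E[-\log\sigma_\omega(\bar h)]$$
be the logarithmic loss from announcing $\sigma(\bar h)$.

**Theorem 1.** *For every crowd and every $B>0$, SRA has an almost surely unique equilibrium $\alpha_B$. Let $q_B$ be its announcement and $h_B=B(\mu-\alpha_B)$.*

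1. *$\mathbb ED(q^*\|q_B)\to0$ as $B\to\infty$. Moreover, $\ell(h_B)\le\ell(h)+\|h\|^2/(4B)$ for every $h$.*
2. *The logarithmic loss of $q_B$ is the same in all twins and tends to $H^*$. Every non-contingent survey has loss at least $H^*$ in the twin $q^*$.*
3. *For every $r\in\mathcal C$, the support of $r$ is almost surely contained in that of $q^*$.*
4. *$q^*=\pi$ if and only if $\inf_h\mathbb ED(\pi\|\sigma(\bar h))=0$.*

Since $q^*$ is itself a twin, part 3 says that its support is the sharp identified set of states. In particular, it contains the true state almost surely.

The proof uses the following lemma, proved in the Appendix. Write $g_h=\mu-\mathbb E[\sigma(\bar h)\mid t]$.

**Lemma 1.** *For all square-integrable $h,h'$ and all $r\in\mathcal C$,*
$$0\le\ell(h')-\ell(h)+\mathbb E\langle g_h,h'-h\rangle\le\tfrac12\|h'-h\|^2,\tag{3}$$
$$\ell(h)=\mathbb EH(r)+\mathbb ED(r\|\sigma(\bar h))=\mathbb EH(\sigma(\bar h))-\mathbb E\langle h,g_h\rangle.\tag{4}$$

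*Proof of Theorem 1.* **Step 1: Equilibrium.** The substitution $h=B(\mu-\alpha)$ matches equilibria one-to-one with solutions of $h=Bg_h$. By (3), these are the critical points of $\ell(h)+\|h\|^2/(2B)$. This functional on $L^2$ is continuous, differentiable and strongly convex, so it has exactly one critical point. With $g=\mu-\alpha_B$, (3) also gives
$$\ell(h_B)-\ell(h)\le\mathbb E\langle g,h\rangle-B\|g\|^2\le\|h\|^2/(4B).$$

**Step 2: Convergence.** Apply (4) with $h=h_B$ and $r=q^*$:
$$\mathbb ED(q^*\|q_B)+B\|\mu-\alpha_B\|^2=\mathbb EH(q_B)-H^*.\tag{5}$$
The right side is at most $\log L$, so $\mathbb E[q_B\mid t]\to\mu$ in $L^2$. Along any sequence $B\to\infty$, some subsequence of $q_B$ converges weakly, and its limit therefore lies in $\mathcal C$. Weak upper semicontinuity gives $\limsup\mathbb EH(q_B)\le H^*$. Now (5) proves part 1.

**Step 3: Optimality.** By (4), the loss of $q_B$ in every twin is $\ell(h_B)=H^*+\mathbb ED(q^*\|q_B)$, which tends to $H^*$. In the twin $q^*$, the output of a non-contingent survey is independent of $\omega$ given $\theta$. Its loss is thus at least the conditional entropy $H^*$. This proves part 2, and with (4) it shows that $\inf\ell=H^*$.

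**Step 4: Support and exactness.** By Pinsker's inequality, $q_B\to q^*$ in $L^1$, and almost surely along a subsequence. Fatou's lemma and (4) give
$$\mathbb ED(r\|q^*)\le\lim_B\mathbb ED(r\|q_B)=H^*-\mathbb EH(r)<\infty,$$
which proves part 3. By (4) with $r=\pi$, the infimum in part 4 equals $H^*-\mathbb EH(\pi)$. This vanishes exactly when $\pi=q^*$. ∎

The set of crowds on which SRA is fully Bayesian cannot be enlarged. Suppose another non-contingent survey returns the full-information posterior whenever the limit of SRA does. It must then return $q^*$ in the twin $q^*$, and hence in the original crowd.

### 2.4 Full Aggregation

The next two results are proved in the Appendix. The principal need not know which case she faces.

**Corollary 1.** *In each of the following cases, $\mathbb ED(\pi\|q_B)\to0$.*

- *(a) Shared sources. The crowd is finite, there are finitely many sources that are independent given $\omega$, and each agent sees a fixed subset of them.*
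- *(b) Correlated Gaussian errors. The crowd is finite and, given $\omega$, signals are jointly Gaussian with a nonsingular covariance matrix that does not depend on $\omega$.*
- *(c) Arbitrary common shocks. The crowd is large, $\theta\in\mathbb R^d$ has any joint law with $\omega$, and $t$ is $\theta$ plus independent noise whose characteristic function has no zeros.*

Now take the setting of CMP, with a sequence of agents. *Limited correlation* means that for each $\eta>0$ there is an $N(\eta)$ with the following property. For every $i$, all but at most $N(\eta)$ agents $i'$ satisfy
$$|\Pr(s_i\in E,s_{i'}\in E'\mid\omega)-\Pr(s_i\in E\mid\omega)\Pr(s_{i'}\in E'\mid\omega)|\le\eta$$
for all $E,E',\omega$. *Distinct means* says that the limits of $\frac1n\sum_{i\le n}\mathbb E[\mu_i\mid\omega]$ exist and differ across states.

**Corollary 2.** *Assume limited correlation and distinct means, and run SRA on the first $n$ agents. For every sufficiently large fixed $B$, the true state maximizes $\bar\mu_j-\bar\alpha_j$ with probability tending to one as $n\to\infty$.*

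### 2.5 Other Objectives

Suppose the principal has finitely many actions. Let $U\subset\mathbb R^L$ be the polytope of payoff vectors of her mixed actions. Put
$$v(x)=\max_{u\in U}\langle u,x\rangle,\qquad V^*=\inf_{r\in\mathcal C}\mathbb Ev(r).$$
She asks the same two questions and computes $z=B(\bar\mu-\bar\alpha)$. She plays a measurably chosen $u(z)\in U$ that minimizes $\Psi(z-\sqrt B\,u)$, and announces $q=\sigma(z-\sqrt B\,u(z))$.

**Theorem 2.** *For every crowd and finite decision problem, this procedure has a unique equilibrium. Its worst expected payoff across twins tends to $V^*$ as $B\to\infty$. No non-contingent survey guarantees more than $V^*$ across twins.*

*Proof.* In the twin $r$, no non-contingent survey earns more than $\mathbb Ev(r)$. This gives the last claim.

The function $\Psi_B(z)=\min_{u\in U}\Psi(z-\sqrt Bu)$ is convex. Using $u(z)$ as a trial point at $z'$ gives
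$$\Psi_B(z')\le\Psi_B(z)+\langle q,z'-z\rangle+\tfrac12|z'-z|^2,$$
so $q$ is its gradient at $z$. Step 1 above, applied to $\mathbb E\Psi_B(\bar h)-\mathbb E\langle h,\mu\rangle$ in place of $\ell$, gives a unique equilibrium.

The first-order condition for $u=u(z)$ is $\langle u,q\rangle=v(q)$. For $r\in\mathcal C$, (2) gives $\langle z-\sqrt Bu,r-q\rangle\le\log L$, while (1) gives $\mathbb E\langle z,r-q\rangle=B\|\mu-\alpha\|^2$. Hence
$$\mathbb E\langle u,r\rangle\ge\mathbb Ev(q)+\sqrt B\,\|\mu-\alpha\|^2-\frac{\log L}{\sqrt B}.$$
Payoffs are bounded, so $\|\mu-\alpha\|\to0$ and all weak limit points of $q$ lie in $\mathcal C$. The convex continuous functional $\mathbb Ev$ is weakly lower semicontinuous. Thus $\liminf\mathbb Ev(q)\ge V^*$. ∎

## 3. Surveys and Elections

We now ask which crowds reveal the state. An *election* is a function $b:T\to\Delta$ that tells each type how to divide one vote among the states. In a large crowd this is a mixed strategy under plurality rule. The *lead* of the true state is
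$$m_b=\bar b_\omega-\max_{j\ne\omega}\bar b_j.$$
The function $b$ may be designed with full knowledge of the crowd. Define the *shortfall*
$$\mathrm{Sh}=\inf_{b,\ \gamma>0}\mathbb E\,(1-m_b/\gamma)^+,$$
the expected proportion by which the lead misses a target. Let $\mathrm{Err}$ be the infimum, over non-contingent surveys, of the worst probability across twins of naming the wrong state.

**Theorem 3.** *For every crowd,*
$$\mathrm{Err}\le\mathrm{Sh}\le2\,\mathrm{Err}.$$
*Moreover, the following are equivalent: (i) $\mathrm{Err}=0$; (ii) $q_B\to y$ in probability; (iii) $\mathrm{Sh}=0$.*

*They hold if some election has $m_b>0$ almost surely. When $\Theta$ is finite, they hold only in that case.*

*Proof.* Theorem 2, with a unit payoff for naming the state, gives
$$\mathrm{Err}=\sup_{r\in\mathcal C}\mathbb E[1-\max_jr_j].\tag{6}$$

**Step 1: A dual formula.** Define $m_h$ in the same way for any bounded $h$. Adding the same function of $t$ to all coordinates of $h$ does not change $m_h$. After such an addition, $h$ has the form $b/\gamma$. Thus $\mathrm{Sh}$ is the infimum of $\mathbb E(1-m_h)^+$ over bounded $h$. Also,
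$$(1-m_h)^+=\max_{x\in\Delta}\{1-x_\omega+\langle\bar h,x-y\rangle\}.$$

Let $x$ range over the $\Delta$-valued functions of $(\omega,\theta)$, a weakly compact convex subset of $L^2$. By Sion (1958), infimum and maximum can be exchanged for a separately continuous, separately affine function on two convex sets when the maximization is over a compact set. By (1), the infimum over $h$ is $-\infty$ unless $\mathbb E[x\mid t]=\mu$. Therefore
$$\mathrm{Sh}=\max\{\mathbb E[1-x_\omega]:\ \mathbb E[x\mid t]=\mu\}.\tag{7}$$

**Step 2: The inequalities.** Every $r\in\mathcal C$ is feasible in (7), and $1-r_\omega\ge1-\max_jr_j$. So $\mathrm{Err}\le\mathrm{Sh}$.

Conversely, take a feasible $x$ and draw a second state $\omega'$ from it. Both $\mathbb E[x\mid\theta]$ and $r=\frac12(\pi+\mathbb E[x\mid\theta])$ lie in $\mathcal C$. Let $J(\theta)$ index a largest coordinate of $r$. Then
$$\mathbb E[1-x_\omega]=\Pr(\omega'\ne\omega)\le\Pr(J\ne\omega)+\Pr(J\ne\omega')=2\,\mathbb E[1-r_J]\le2\,\mathrm{Err}.$$

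**Step 3: The equivalences.** Step 2 shows that (i) and (iii) are equivalent. By (6), (i) says that every $r\in\mathcal C$ is almost surely a vertex of $\Delta$, that is, $H^*=0$. If $H^*=0$, the loss of $q_B$ vanishes, which gives (ii). If (ii) holds, then $q^*=y$ and $H^*=0$.

If $m_b>0$ almost surely, letting $\gamma\to0$ gives $\mathrm{Sh}=0$. Finally, $\mathbb E(1-m_b/\gamma)^+\ge\Pr(m_b\le0)$. When $\Theta$ is finite, this probability takes finitely many values, so $\mathrm{Sh}=0$ forces it to vanish for some $b$. ∎

For instance, suppose the state records the interval in which the population mean of a bounded statistic $f(t)$ falls. Let the cutoffs be $c_1<\dots<c_{L-1}$, each hit with probability zero. The scores $h_j=\sum_{l<j}(f-c_l)$ have $m_h>0$. So SRA finds the state although the principal knows neither $f$ nor the cutoffs.

**Example 1 (SRA succeeds where iterated averages fail).** In a large crowd with binary signals, let $\theta$ be the share of high signals.

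| Crowd | Values of $\theta$ | Probabilities | The state is high when |
|---|---|---|---|
| A | $0.3,\ 0.5,\ 0.9$ | $\frac12,\ \frac14,\ \frac14$ | $\theta>0.4$ |
| B | $0.1,\ 0.5,\ 0.7$ | $\frac14,\ \frac14,\ \frac12$ | $\theta>0.6$ |

In both crowds beliefs are $0.7$ after a high signal and $0.3$ after a low one, with $\mathbb E\theta=0.5$ and $\mathbb E\theta^2=0.31$. The map $h\mapsto\mathbb E[\bar h\mid t]$ is therefore the same in both. So are the forecasts of the average belief, the forecasts of the average of those, and so on. At $\theta=0.5$ all these reports coincide and the states differ. Any rule based on them, including PMBA, fails in one of the crowds. SRA succeeds in both.

**Example 2 (Beyond the boundary).** Let $\theta$ be uniform on $\{0.2,0.4,0.8\}$, with the high state occurring exactly at $0.4$. Beliefs are $2/7$ and $3/8$, so a principal who knew the crowd could read the state from the average belief. But assigning the high state probabilities $(\frac23,0,\frac13)$ gives a twin. No non-contingent survey finds the state in both.

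## 4. Robust Aggregation: Manipulation and Misspecification

Individual reporting errors that average to zero in the population do not affect SRA. This section treats errors that do not cancel.

A crowd *has margin $\gamma\in(0,1)$* if some election $b^*$ satisfies $m_{b^*}\ge\gamma$ almost surely. In that case, for every $x\in\Delta$,
$$\langle\bar b^*,y-x\rangle=\sum_{j\ne\omega}x_j(\bar b^*_\omega-\bar b^*_j)\ge\gamma(1-x_\omega).\tag{8}$$
We also use the bound $|\langle a,y-x\rangle|\le1-x_\omega$, valid for all $a,x\in\Delta$.

Beliefs are *$\kappa$-misspecified* if type $t$ evaluates a random variable $X$ as $\mathbb E[\rho X\mid t]$, where $\rho=\rho(\omega,\theta,t)$ satisfies
$$\mathbb E[\rho\mid t]=1,\qquad\rho_0(t)\le\rho\le\kappa\rho_0(t)$$
for some function $\rho_0$. Each agent's odds between any two events may thus be wrong by a factor of $\kappa$. This applies to her belief about the state as well as her beliefs about others, and no common prior is required.

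### 4.1 Bounded SRA

> **Procedure 2 (Bounded SRA).** Fix $B>0$.
> 1. Elicit $\mu$ and $\alpha$ as in Procedure 1.
> 2. Convert each agent's answers into the ballot $\sigma(B(\mu-\alpha))$.
> 3. Announce $q=\sigma(Bw)$, where $w$ is the average ballot.

A share $\beta$ of the ballots comes from manipulators. Their average ballot $a$ is an arbitrary $\Delta$-valued function of $(\omega,\theta)$. The sincere agents form the crowd, and they forecast the actual announcement, manipulation included. A sincere agent's subjective gap is $\tilde g=\mathbb E[\rho(y-q)\mid t]$.

We let her two answers differ by $\lambda(t)(\tilde g+\xi(t))$, where $\lambda\ge\lambda_0>0$ and $\mathbb E|\xi|_\infty\le\delta$. A factor $\lambda<1$ represents false consensus, which pulls her forecast toward her own belief. The term $\xi$ is any further error. An equilibrium is a solution of
$$b=\sigma\big(B\lambda(\tilde g+\xi)\big),\qquad w=(1-\beta)\bar b+\beta a,\qquad q=\sigma(Bw).$$
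When $\Theta$ is finite, one exists by Brouwer's theorem.

**Theorem 4.** *Suppose the crowd has margin $\gamma$, beliefs are $\kappa$-misspecified, and*
$$c=(1-\beta)\big(2-\kappa(1-\gamma)\big)-1>0.$$
*Then every equilibrium of Procedure 2 satisfies*
$$\mathbb E[1-q_\omega]\le\frac1c\left[\Big(1+\frac{\kappa}{\lambda_0}\Big)\frac{\log L}{B}+2\kappa\delta\right].$$
*For $\kappa=1$, the condition is $\beta<\gamma/(1+\gamma)$. At $\beta=\gamma/(1+\gamma)$, there is a two-state crowd with margin $\gamma$ in which manipulators can make every anonymous survey uninformative.*

*Proof.* Let $\varepsilon=1-q_\omega$, and give a ballot $x\in\Delta$ the cost $K(x)=\varepsilon-\langle x,y-q\rangle\ge0$. Applying (2) to the sincere ballot gives
$$\mathbb E[\rho\,(K(b)-K(b^*))\mid t]=\langle\tilde g,b^*-b\rangle\le\tau(t):=\frac{\log L}{B\lambda_0}+2|\xi|_\infty.$$
Costs are nonnegative and $\rho_0\ge1/\kappa$. Hence
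$$\mathbb E[K(b)\mid t]\le\kappa\,\mathbb E[K(b^*)\mid t]+\kappa\tau.$$
By (1) and (8), $\mathbb EK(b^*)\le(1-\gamma)\mathbb E\varepsilon$. It follows that
$$\mathbb E\langle\bar b,y-q\rangle\ge\big(1-\kappa(1-\gamma)\big)\mathbb E\varepsilon-\kappa\,\mathbb E\tau.$$
Since $\langle a,y-q\rangle\ge-\varepsilon$, we obtain $\mathbb E\langle w,y-q\rangle\ge c\,\mathbb E\varepsilon-\kappa\,\mathbb E\tau$. By (2), the left side is at most $(\log L)/B$. This proves the bound.

For the last claim, take a large crowd with two equally likely states, where a binary signal matches the state with probability $(1+\gamma)/2$. Voting one's signal gives a lead of $\gamma$. Let the manipulators imitate agents with the wrong signal. Because $(1-\beta)(1+\gamma)/2=1/2$, each type's answers make up half the reports in either state. ∎

When $\delta=0$, the error vanishes as $B\to\infty$ even though manipulation, false consensus and misspecification all remain.

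### 4.2 Dispensing with the Common Prior

Without manipulators, Theorem 4 allows $\kappa<1/(1-\gamma)$. A third question reaches the exact threshold.

Assume that $\Theta$ and $T$ are finite, that each of their elements has positive probability, and that distinct $\theta$ have distinct $F_\theta$. Assume also that agents can name their types, so that the principal sees $F_\theta$. Type $t$ has a subjective belief $P_t$ over $(\omega,\theta)$, with marginals $\tilde\mu(t)$ and $\nu_t$.

> **Procedure 3 (Weighted SRA).** Also ask each agent for $\nu_t$, her belief about the distribution of types. Run Procedure 1, counting each type that is present once, with weight proportional to the probability $\nu_t(\theta)$ that it gave to the realized distribution.

In this setting a non-contingent survey may use all the subjective marginals. The posteriors compatible with them form the set
$$\tilde{\mathcal C}=\Big\{r:\Theta\to\Delta:\ \sum_\theta\nu_t(\theta)r(\theta)=\tilde\mu(t)\text{ for all }t\Big\}.$$

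**Theorem 5.** *Consider the finite setting above.*

1. *Suppose $\nu_t(\theta)>0$ exactly when $F_\theta(t)>0$, and that $P_t(\cdot\mid\theta)=\pi(\theta)$ in that case. Beliefs are otherwise arbitrary. Then Procedure 3 has a unique equilibrium. As $B\to\infty$, its announcement converges to an element of $\tilde{\mathcal C}$ whose support contains that of every other element.*
2. *If the crowd has margin $\gamma$ and beliefs are $\kappa$-misspecified with $\kappa<(1+\gamma)/(1-\gamma)$, the announcement converges to $y$.*
3. *If $\kappa=(1+\gamma)/(1-\gamma)$, no non-contingent survey finds the state in all such crowds.*

*Proof.* For part 1, build an auxiliary crowd by drawing $t$ uniformly and then drawing $(\omega,\theta)$ from $P_t$. All types agree on $\pi$, so $t$ and $\omega$ are independent given $\theta$, as the model requires. In this crowd, type $t$ correctly holds the belief $P_t$. Given $\theta$, the probability of $t$ is proportional to $\nu_t(\theta)$. Thus Procedure 3 is SRA for the auxiliary crowd, whose set of twins is $\tilde{\mathcal C}$. Apply Theorem 1.

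For part 2, the margin makes $\omega$ a function of $\theta$, and $\rho$ is positive. So the hypotheses of part 1 hold. Take $r\in\tilde{\mathcal C}$, and put $\varepsilon=1-r_\omega$ and $X=\langle b^*(t),y-r\rangle$. Then $\varepsilon\pm X\ge0$ and $\mathbb E[\rho X\mid t]=0$, so
$$\rho_0\,\mathbb E[\varepsilon+X\mid t]\le\mathbb E[\rho(\varepsilon+X)\mid t]=\mathbb E[\rho(\varepsilon-X)\mid t]\le\kappa\rho_0\,\mathbb E[\varepsilon-X\mid t].$$
By (8), $\mathbb EX\ge\gamma\,\mathbb E\varepsilon$. Hence $(1+\gamma)\mathbb E\varepsilon\le\kappa(1-\gamma)\mathbb E\varepsilon$, which forces $r=y$.

For part 3, let the share of high signals be $(1\pm\gamma)/2$ with equal probabilities. In one crowd the larger share means state 1, and in another it means state 2. Both have margin $\gamma$. Let every agent regard the two shares as equally likely. Then $\rho$ takes the values $1/(1\pm\gamma)$, whose ratio is $\kappa$. All marginals agree in the two crowds, while their states are opposite at each $\theta$. ∎

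## 5. Extensions

We return to correctly specified beliefs.

### 5.1 Finite Orders instead of Self-Reference

The fixed point in SRA can be replaced by a list of questions, each referring only to earlier ones. No answers are shown to anyone. Let $a_0=1$, and let $a_k\in(0,1)$ solve $(1-a_k)/a_k^2=1/a_{k-1}^2$.

> **Procedure 4 (Finite-order SRA).** Elicit $\mu$ and set $X_0=W_0=0$. For $k=0,1,\dots$:
> 1. Define $Y_k=(1-a_k)X_k+a_kW_k$.
> 2. Ask each agent for $\alpha^k=\mathbb E[\sigma(Y_k)\mid t]$.
> 3. Set $X_{k+1}=Y_k+(\bar\mu-\bar\alpha^k)$ and $W_{k+1}=W_k+(\bar\mu-\bar\alpha^k)/a_k$.

Since $\alpha^0$ is constant, $X_k$ uses beliefs of order at most $k$.

**Theorem 6.**

1. *In every crowd, $\mathbb ED(q^*\|\sigma(X_k))\to0$.*
2. *Suppose the crowd has margin $\gamma$, and let $\epsilon\in(0,1)$. If $k\ge3\log(4L/\epsilon)/(\gamma\sqrt\epsilon)$, the largest coordinate of $X_k$ names the state with probability at least $1-\epsilon$.*
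3. *For every $k\ge1$, some crowd with two agents, two states and margin $1/(4k)$ has the following property. Every rule based on beliefs up to order $k$, including contingent beliefs, errs with probability at least $1/4$.*

*Proof.* The recursion is the accelerated gradient method of Nesterov (1983), and we give the standard estimate. Write $X_k=\bar x_k$, $W_k=\bar w_k$ and $Y_k=\bar z_k$, where $x_k,w_k,z_k$ follow the same recursion type by type. The increment is $g_k=\mu-\alpha^k=g_{z_k}$.

Fix $h$ and put $d_k=\ell(x_k)-\ell(h)$. The upper bound in (3) gives $\ell(x_{k+1})\le\ell(z_k)-\frac12\|g_k\|^2$. The lower bound, applied at $x_k$ and at $h$, gives
$$\ell(z_k)\le(1-a_k)\ell(x_k)+a_k\ell(h)+a_k\mathbb E\langle g_k,h-w_k\rangle.$$
Combining the two,
$$\frac{d_{k+1}}{a_k^2}\le\frac{(1-a_k)d_k}{a_k^2}+\tfrac12\|h-w_k\|^2-\tfrac12\|h-w_{k+1}\|^2.$$
These inequalities telescope. Since $1/a_k\ge1/a_{k-1}+1/2$,
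$$\ell(x_k)\le\ell(h)+\frac{2\|h\|^2}{(k+1)^2}.\tag{9}$$
Thus $\ell(x_k)\to\inf\ell=H^*$, and (4) proves part 1.

For part 2, take $h=Kb^*/\gamma$ with $K=\log(4L/\epsilon)$. Then $\ell(h)\le Le^{-K}=\epsilon/4$ and $\|h\|\le K/\gamma$, so (9) gives $\ell(x_k)\le\epsilon/2$. An error costs at least $\log2>1/2$ in logarithmic loss.

For part 3, draw a pair $\{j-1,j\}$ uniformly, with $1\le j\le4k$. Agent 1 sees the even number and agent 2 the odd one. The state is 1 exactly when $s_1>s_2$. If the agents give state 1 the vote shares $s_1/(4k)$ and $1-s_2/(4k)$, the truth leads by $1/(4k)$.

We claim that each agent's beliefs up to order $l$ are constant over her signals in $[l,4k-l]$. For $l=1$, she assigns probability $1/2$ to each state. If her signal lies in $[l+1,4k-l-1]$, she is certain of the other agent's beliefs up to order $l$, by induction. She still assigns $1/2$ to each state, so her beliefs of order $l+1$ are constant too.

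All reports therefore coincide on the $2k$ pairs inside $[k,3k]$. These pairs have total probability $1/2$ and are evenly divided between the states. ∎

### 5.2 Incentives

The forecasts in Procedure 1 can be rewarded without observing the state. In a large crowd, pay $-|\alpha_i-q|^2$. In a finite crowd, pay agent $i$
$$-\frac nB\,\Psi\big(B(\bar\mu-\bar\alpha)\big)-\frac12|\alpha_i|^2.$$
This payment is strongly concave in $\alpha_i$, with gradient $q-\alpha_i$. Her best response is therefore characterized by $\alpha_i=\mathbb E[q\mid s_i]$. Given truthful beliefs, $\alpha_B$ is the unique Bayesian Nash equilibrium of the forecasting game.

In a large crowd, beliefs can also be scored quadratically against $q$. An agent then gains at most $|\mu-\alpha_B|^2$ by misreporting. By (5), this gain has mean at most $(\log L)/B$. We do not claim that truthful reporting is the only equilibrium of this larger game.

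## 6. Related Literature and Conclusions

The use of predictions about others to locate the truth is due to Prelec, Seung and McCoy (2017). Palley and Soll (2019) treat particular models of shared information. Wilkening, Martinie and Howe (2022) compare the average belief with its average forecast, and SRA changes the object of that forecast. CMP and Libgober (2021) recover many states by regression when there is no aggregate uncertainty.

Kong (2024) studies iterated expectations in the regret framework of Arieli, Babichenko and Smorodinsky (2018), and shows by example that even all orders can fail. Frongillo, Monroe, Neyman and Waggoner (2025) aggregate a sum of independent, overlapping signals with additional queries, some of which elicit expected residuals. They leave correlated signals for future work. Theorems 1–3 cover arbitrary correlation for finitely many states and characterize the failures.

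The closest precedent for our benchmark is Guo, Li and Mu (2026). For a binary state, they maximize the worst payoff over posteriors compatible with calibrated forecasts and their joint distribution. They attain this value by learning the distribution from many problems. Balsubramani and Freund (2015) solve a related problem with unlabeled data. Theorem 2 attains the corresponding value from two population averages in a single problem.

Several of our tools are classical. The duality between entropy and logarithmic loss, and the support property of the entropy maximizer, go back to Csiszár (1975); see also Grünwald and Dawid (2004). The uniqueness argument is that of team theory (Radner, 1962). The map $\sigma$ is the price rule of Hanson's (2003) logarithmic market maker, and $B(\mu-\alpha)$ can be read as a market order. That a motive to differ from others improves the average forecast appears in Lichtendahl, Grushka-Cockayne and Pfeifer (2013). The example in Theorem 6 is the consecutive-numbers puzzle, used in the spirit of CMP's adaptation of Lipman (2003).

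Linear separation conditions govern aggregation in large elections (Barelli, Bhattacharya and Siga, 2022) and in markets with repeated public prices (Feigenbaum, Fortnow, Pennock and Sami, 2005). They also arise for sets determined by their marginals (Fishburn, Lagarias, Reeds and Shepp, 1990). Theorem 3 shows that a condition of this kind also governs surveys with no feedback and an uninformed designer.

Our results have limits. The value of $B$ needed for a given accuracy depends on the crowd. Our model of misspecification and CMP's additive model are not nested. We have not tested whether people can forecast a self-referential announcement. Within the common-prior model, however, a principal who wants a better worst-case guarantee than these two questions provide must assume more about the information structure, reveal answers, or ask for contingent beliefs.

## Appendix: Proofs from Section 2

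### Proof of Lemma 1

By (1), $\ell(h)=\mathbb E\Psi(\bar h)-\mathbb E\langle h,\mu\rangle$. The middle expression in (3) therefore equals
$$\mathbb E\big[\Psi(\bar h')-\Psi(\bar h)-\langle\sigma(\bar h),\bar h'-\bar h\rangle\big].$$
The Hessian of $\Psi$ is $\mathrm{diag}(\sigma)-\sigma\sigma^\top$, which lies between $0$ and the identity. Together with $\|\bar h'-\bar h\|\le\|h'-h\|$, this proves (3).

For $r\in\mathcal C$, (1) gives $\mathbb E\langle h,\mu\rangle=\mathbb E\langle\bar h,r\rangle$. The first equality in (4) follows from $\Psi(z)-\langle z,r\rangle=H(r)+D(r\|\sigma(z))$. The second follows from $\Psi(z)=\langle z,\sigma(z)\rangle+H(\sigma(z))$ and (1). ∎

### Proof of Corollary 1

(a) Discard any source that nobody sees. Let $p$ be the prior, and let $m^a$ be the posterior given source $a$ alone. Then $\pi_j\propto p_j\prod_a(m^a_j/p_j)$. For $\eta\in(0,1]$, put
$$z^\eta_j=\log p_j+\sum_a\log\frac{m^a_j+\eta}{p_j}.$$
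Assigning each source to one agent who sees it writes $z^\eta$ as $\bar h^\eta$ for a bounded $h^\eta$.

As $\eta\to0$, $\sigma(z^\eta)\to\pi$ almost surely. Moreover, $-\log\sigma_\omega(z^\eta)$ is at most a constant plus $-\sum_a\log m^a_\omega$, and $\mathbb E[-\log m^a_\omega]\le\log L$. Dominated convergence gives $\ell(h^\eta)\to\mathbb EH(\pi)$. Apply (4) and Theorem 1(4).

(b) The quadratic term of the log-likelihood is the same in all states. Hence $\pi=\sigma(\bar h)$ with $h$ affine in each agent's signal. Such an $h$ is square-integrable, so Theorem 1(4) applies.

(c) Let $\varphi$ be the characteristic function of the noise. For $r\in\mathcal C$ and $u\in\mathbb R^d$,
$$0=\mathbb E\big[(r-\pi)e^{\mathrm i\langle u,t\rangle}\big]=\varphi(u)\,\mathbb E\big[(r-\pi)e^{\mathrm i\langle u,\theta\rangle}\big].$$
Uniqueness of Fourier transforms gives $r=\pi$. So $\mathcal C=\{\pi\}$. ∎

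### Proof of Corollary 2

**Step 1: Concentration.** For bounded random variables $f$ and $f'$,
$$\mathrm{Cov}(f,f')=\iint\big[\Pr(f>a,f'>a')-\Pr(f>a)\Pr(f'>a')\big]\,da\,da'.$$
Take functions of the individual signals that are bounded by $M$. By limited correlation, their average over $n$ agents has conditional variance at most $4M^2(\eta+N(\eta)/n)$ given $\omega$, for every $\eta$. This variance therefore vanishes as $n\to\infty$, uniformly over such functions.

**Step 2: A good score.** Let $p$ be the prior and $p_*=\min_jp_j$. The function $f_{ij}=\mu_{ij}/p_j$ is the density of $s_i$ in state $j$ relative to its marginal law. Put $h_{ij}=2f_{ij}-\mathbb Ef_{ij}^2$, which is bounded by $2/p_*$. For $j\ne l$,
$$\mathbb E[h_{ij}-h_{il}\mid\omega=j]=\mathbb E(f_{ij}-f_{il})^2\ge\big|\mathbb E[\mu_i\mid\omega=j]-\mathbb E[\mu_i\mid\omega=l]\big|_1^2.$$
The inequality holds because the $\ell^1$ norm on the right is at most $\mathbb E|f_{ij}-f_{il}|$.

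By convexity and distinct means, there is a $c>0$ such that the average of the right side over $i\le n$ exceeds $2c$ for all $j\ne l$ and all large $n$. Step 1 gives $\Pr(m_h\ge c)\to1$. Theorem 1(1), applied to $Kh$ with $K>0$, then yields
$$\limsup_n\ell(h_B)\le Le^{-Kc}+\frac{K^2L}{p_*^2B}.$$

**Step 3: Conclusion.** Choose $K$, and then $B$ large enough, so that the right side is below $p_*\log(3/2)$. The function $-\log\sigma_j$ is convex. Jensen's inequality therefore gives $\sigma_j(\mathbb E[\bar h_B\mid\omega=j])\ge2/3$ for all $j$ and all large $n$. Thus coordinate $j$ of this conditional mean exceeds every other coordinate by at least $\log2$. The coordinates of $h_B$ are bounded by $B$, so by Step 1, $\bar h_B=B(\bar\mu-\bar\alpha)$ concentrates around its conditional mean. ∎
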